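# The Least Consumer Cost a Low-Carbon Electricity Market Can Guarantee: An Exact Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A market for low-carbon energy resources (LERs) should let strategic investors recover their costs, lead them to efficient investments, and keep consumer cost low. This work determines the least consumer cost that any revenue-adequate mechanism can guarantee. We assume convex operating costs, central dispatch, and risk-neutral investors with constant returns to scale. Each resource type $k$ has a known number $N_k$ of investors, who may hold private information about capital costs. Storage and DC networks are allowed. If the operator knows the mean costs, the best guarantee equals the cost of a central planner whose type-$k$ fleet is multiplied by an independent Gamma variable with shape $N_k$ and mean one. Our main result needs no capital-cost data. For every $\alpha>0$ we construct uniform prices under which, in every equilibrium, consumer cost is at most $\alpha$ times the social optimum at mean costs, plus an explicit fraction $r(\alpha)$ of the cost of the system without new LERs. Nonsmooth operating costs add an arbitrarily small error. No mechanism can guarantee a smaller fraction over all systems and information structures.

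## Nomenclature

### A. Sets and Indexes

- $\mathcal I_k$: the $N_k$ investors of type $k\in\{1,\dots,K\}$, indexed by $i$
- $\theta,\ s_i$: cost state, and signal of investor $i$

### B. Parameters

- $g,\ v_k$: operating cost, and marginal value $-\nabla_k g$ of type $k$
- $C_i,\ \bar C_k$: capital cost of investor $i$, and mean capital cost of type $k$
- $G_k$: independent Gamma variables with shape $N_k$ and mean one
- $\alpha$: design parameter

### C. Decision Variables

- $x_i,\ X_k$: offer of investor $i$, and total offer of type $k$
- $\pi_k,\ R_k,\ \mu_k$: price, total revenue, and marginal revenue of type $k$
- $T_i,\ J$: payment to investor $i$, and consumer cost

## I. Introduction

As conventional energy resources (CERs) retire, supply comes to depend on private investments in variable renewable energy (VRE) and energy storage (ES). Regulators can monitor bids, but they cannot easily monitor capacity that is never built.

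Zhao, Coyle, Sakti, and Botterud [1] showed that under marginal-cost pricing (MCP), investors can withhold capacity until the price equals the value of lost load (VOLL). They proposed a mechanism consisting of a penalty, a supply incentive, and a price uplift. For quadratic CER costs, the first two instruments make one equilibrium socially optimal, but investors may lose money. The uplift restores their revenues and gives up optimality. It remained open how much of this conflict a better design could remove. We therefore ask:

- *Among all mechanisms that give investors adequate revenues, how close to the socially optimal cost can the consumer cost be guaranteed to stay, and which mechanism achieves this?*

Consumer cost is system cost plus investor profit, so it measures inefficiency and excessive prices together.

### A. Related work

Paying each firm its contribution to surplus aligns incentives [2], and this idea has been applied to renewable investment [3]. It does not limit the rents that consumers finance. The efficiency loss from strategic storage under a given price rule is bounded in [4], [5]. Sloped demand curves for capacity and reserves are established ways of smoothing scarcity prices [6], [7]. We instead optimize over all mechanisms.

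The closest work is by Brooks and Du. They found auctions for a single good that maximize worst-case revenue over all information structures, given the distribution of a common value [8] or the bidders' expected values [9]. They also developed bounding programs for general environments [10] and, with Zhang, studied large markets whose price depends on aggregate orders [11].

Sections III-B and IV use their method: summing small deviations over agents, memoryless independent signals with Myerson's virtual costs [12], and payments that solve a differential equation. The case of one type and $g(X)=(1-X)^+$ in Section IV is essentially the procurement counterpart of their results. To our knowledge, the closed form for every convex system is new, as are the mechanism and the general frontier in Section V.

Pricing and procurement without priors have been studied for a single agent [13]–[15]. Our frontier contains the constant $1/e$ of Bergemann and Schlag [13] as a special case. Our price rule is a randomized relative of path methods in cost sharing [16], [17]. It uses a jump process of the beta–gamma kind studied in [18].

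### B. Our contributions

All results assume convex operating costs, constant returns in investment, central dispatch, and a known number of risk-neutral investors of each type.

*Exact cost of market power in each system:* Given the mean capital costs, the best guarantee over all mechanisms is the value of one convex planning problem with Gamma-distributed fleet sizes (Propositions 2 and 3).

*A mechanism without capital-cost data:* Random-derating pricing (RDP) pays bounded uniform prices computed from the dispatch model and the numbers $N_k$. It has an equilibrium, and its guarantee holds in all equilibria (Proposition 4). If costs are known to investors and identical within each type, as in [1], it has a pure-strategy equilibrium (Proposition 5).

*Exact frontier:* In the worst case over systems and private information, no mechanism improves on RDP's guarantee (Proposition 6). This holds for every number of types and of investors.

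Sections II and III give the model. Section IV treats known mean costs, and Section V presents RDP. Section VI evaluates the bounds, and Section VII concludes. The proofs are in the appendices.

## II. System Model

We write $|\cdot|$ for the $\ell_1$ norm. For $a\in\mathbb R_+^K$ and $X=(X_1,\dots,X_K)$, let $a\circ X=(a_1X_1,\dots,a_KX_K)$.

### A. Model of VRE and ES investors

Each investor belongs to one type, and $N_k\ge1$. Investor $i\in\mathcal I_k$ makes an *offer* $x_i\in\mathbb R_+^{d_k}$, which lists the resources it places at the operator's disposal. Let $X_k=\sum_{i\in\mathcal I_k}x_i$ and $d=\sum_kd_k$. The cost of an offer is the capital cost needed to back it. Every such cost function satisfies the following assumption.

**(A1)** It is continuous, convex, positively homogeneous of degree one, and positive except at $0$.

In particular, it is subadditive and at least a positive multiple of $|x|$.

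A VRE offer lists available energy $x^\omega[t]$ for each hour $t$ and scenario $\omega$ with capacity factor $\nu^\omega[t]>0$. Its cost is $c\max_{\omega,t}x^\omega[t]/\nu^\omega[t]$. An ES offer lists daily capacities $x_j^\omega$ from a finite menu of durations $j$, and costs $\sum_jc_j\max_\omega x_j^\omega$. Investors can thus withhold both investment and installed capacity.

### B. Model of the system operator

The operator dispatches the CERs and the offered resources, and sheds load when necessary. It need not use all that is offered. Let $g(X)$ be the least expected operating cost, including lost load and variable ES costs. We call $g$ the *system*.

**(A2)** $g:\mathbb R_+^d\to[0,\infty)$ is convex, nonincreasing in each coordinate, and $L$-Lipschitz.

This covers the dispatch problem of [1] with any nonnegative convex Lipschitz CER cost, any retirement level, and DC network constraints. Indeed, offers only relax linear constraints of a convex program, and Lipschitz continuity follows from Hoffman's bound [19]. The number $g(0)$ is the system cost without new LERs.

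We call $g$ *smooth* if it is continuously differentiable, and then write $v_k=-\nabla_kg\ge0$ and $v=(v_1,\dots,v_K)$. Every system has a smooth approximation satisfying (A2):

$$g_\eta(X)=\int_{[0,1]^d}g(X+\eta W)\,dW,\qquad g-\eta Ld\le g_\eta\le g. \tag{1}$$

### C. Social-optimum benchmark

An *environment* consists of a countable set of states $\theta$ with a common prior, signals $s_i(\theta)$, and cost functions $C_i(\cdot,\theta)$. These satisfy (A1) and $\mathbb E\max_{|x|=1}C_i(x,\theta)<\infty$. Investor $i$ observes only $s_i$. Define the mean costs and the benchmark by

$$\bar C_k=\frac1{N_k}\sum_{i\in\mathcal I_k}\mathbb E\,C_i(\cdot,\theta),\qquad \bar C(y)=\sum_k\bar C_k(y_k),\qquad \mathrm{SO}=\min_{y\ge0}\ \bar C(y)+g(y).$$

An environment is *classical* if it has one state and costs are identical within each type. This is the information setting of [1], where SO is the least system cost.

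## III. Deregulated Market: Mechanisms and Equilibria

### A. Game-theoretical model

A *mechanism* gives each investor a message set. It maps messages, possibly at random, to offers $x_i$ and payments $T_i$. It may depend on $g$ and the numbers $N_k$, but it does not observe $\theta$. Auctions, capacity payments, penalties, and discriminatory subsidies are all allowed.

Investor $i$ maximizes the expectation of $T_i-C_i(x_i,\theta)$. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed, with integrable payments and costs. It is *revenue adequate* if each investor's expected profit, given its signal, is nonnegative. The *consumer cost* is

$$J=\mathbb E\Big[g(X)+\sum_iT_i\Big].$$

Here CER output and variable ES costs are reimbursed at cost. If CERs are paid more, $J$ is the consumer cost net of their profit.

**Definition 1 (Guarantee).** A mechanism *guarantees* a bound on a class of environments if, in each of them, an equilibrium exists and every equilibrium is revenue adequate and satisfies the bound.

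In a revenue-adequate equilibrium of a classical environment, $J-\mathrm{SO}$ is the sum of two nonnegative terms: excess system cost and investor profit. A bound on $J$ controls both.

### B. Uniform-price mechanisms

Under *uniform prices*, investors choose their offers simultaneously, and $i\in\mathcal I_k$ receives $T_i=x_i\cdot\pi_k(X)$. Let $R_k(X)=X_k\cdot\pi_k(X)$. We call the prices *regular* if each $\pi_k$ is nonnegative, continuous, and bounded, each $R_k$ is bounded, and

$$\nabla_kR_k=N_k\mu_k-(N_k-1)\pi_k \tag{2}$$

for a bounded continuous $\mu_k$. The vector $\mu_k$ is the average marginal revenue of the investors of type $k$.

**Proposition 1 (Regular prices).** *Under regular uniform prices, every environment has an equilibrium. Every equilibrium is revenue adequate and satisfies*

$$\mathbb E[\mu_k(X)]\cdot y_k\le\bar C_k(y_k)\qquad\text{for all }k\text{ and all }y_k\ge0. \tag{3}$$

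## IV. The Best Mechanism with Known Mean Costs

Let $G=(G_1,\dots,G_K)$ have independent coordinates, where $G_k$ has density proportional to $t^{N_k-1}e^{-N_kt}$ on $(0,\infty)$. Consider the following variant of the social optimum.

**Problem GP: Planning with Gamma-distributed fleets**

$$V=\min_{y\ge0}\ \bar C(y)+\mathbb E\,g(G\circ y). \tag{4}$$

**Proposition 2 (Limit on every mechanism).** *Fix mean costs satisfying (A1), a system satisfying (A2), and $\varepsilon>0$. There is an environment with these mean costs in which every revenue-adequate equilibrium of every mechanism has $J\ge V-\varepsilon$. In this environment, investors of the same type have identical costs, and signals are independent.*

The bound holds even if the designer knows the environment and selects the equilibrium. It relies on private information, and we do not claim it for classical environments.

**Proposition 3 (Attainment).** *Under (A1) and (A2), there is a mechanism, depending only on $g$, the numbers $N_k$, and $\bar C$, that guarantees $J\le V$ on all environments with mean costs $\bar C$.*

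Thus $V$ is the best guarantee in each system. In the worst case, buying from $N_k$ strategic investors costs exactly as much as owning a fleet whose size is subject to Gamma noise of variance $1/N_k$.

This mechanism has a drawback. The operator must solve (4) itself, using a correct cost forecast. We remove that requirement next.

## V. RDP Mechanism

### A. Price rule

Fix $\alpha>0$ and a smooth system. For each type, independently, we define a random path $Y_k(u)$, $u\ge0$, along which its fleet is withdrawn.

The path starts at level $1$. At a level $\ell>0$ it waits an exponential time with rate $N_k/(\alpha\ell)$, and then jumps to $B\ell$. Each jump uses an independent factor with

$$\Pr(B\le b)=b^{N_k-1},\qquad 0<b\le1. \tag{5}$$

For $N_k=1$ this means $B=0$. On average a jump removes the fraction $1/N_k$, which is one investor's share. Once the path reaches zero, or its jump times accumulate, it stays at zero.

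Let $U$ be an independent uniform variable on $[0,1)$, and set $Z_k=Y_k(U)/(1-U)$. **RDP** is the uniform-price mechanism with

$$\mu_k(X)=\frac1\alpha\,\mathbb E\big[\mathbf 1\{Z_k>0\}\,v_k(Z\circ X)\big], \tag{6}$$

$$\pi_k(X)=N_k\int_0^1b^{N_k-1}\mu_k(bX_k,X_{-k})\,db. \tag{7}$$

The operator therefore averages the shadow prices of dispatch problems with randomly rescaled fleets. For a nonsmooth system, it computes prices from $g_\eta$ in (1).

Each price is at most $1/\alpha$ times the largest marginal value of its product. In the model of [1], available VRE energy never earns more than $\mathrm{VOLL}/\alpha$ per MWh. The rule is linear in $g$, so when days decouple, each day is settled from its own data.

### B. Analysis of the equilibria

Define

$$r(\alpha)=\mathbb E\Big(1-\alpha\min_kG_k\Big)^+. \tag{8}$$

For a plan $y$, let $y^Z$ be the plan with $y_k^Z=\mathbf 1\{Z_k>0\}\,y_k$.

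**Proposition 4 (Guarantee without cost data).** *Assume (A1) and (A2), and let $g$ be smooth. On all environments, RDP guarantees, for every plan $y\ge0$,*

$$J\le\alpha\bar C(y)+\mathbb E\,g(y^Z)\le\alpha\bar C(y)+(1-r(\alpha))\,g(y)+r(\alpha)\,g(0). \tag{9}$$

*In particular,*

$$J\le\alpha\,\mathrm{SO}+r(\alpha)\,g(0). \tag{10}$$

*If $g$ is not smooth, these bounds on $J$ hold with the additional term $\eta Ld$, where $\eta>0$ is arbitrary.*

*Proof sketch:* Shrink the rest of the system continuously to zero while withdrawing the fleets along the paths $Y_k$. The revenue of type $k$ equals the expected total cost increase caused by its jumps. This gives, for every $X$, the identity

$$g(X)+\sum_kR_k(X)=\mathbb E\,w(Z\circ X),\qquad w(z)=g(z)+z\cdot v(z). \tag{11}$$

Convexity bounds the right side by $\mathbb E\,g(y^Z)+\alpha\sum_k\mu_k(X)\cdot y_k$. Proposition 1 then replaces marginal revenues by costs.

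**Proposition 5 (Pure strategies).** *Under (A1) and (A2), in every classical environment RDP has a pure-strategy Nash equilibrium in which investors of the same type make equal offers.*

### C. Optimality among all mechanisms

**Proposition 6 (Exact frontier).** *Fix $N_1,\dots,N_K$ and $\alpha>0$, and consider the bound $J\le\alpha\,\mathrm{SO}+\beta\,g(0)$.*

1. *If $\beta>r(\alpha)$, RDP with sufficiently small $\eta$ guarantees it on all environments, for every system satisfying (A2). For smooth systems, $\beta=r(\alpha)$ suffices.*
2. *If $\beta<r(\alpha)$, then for the system*

$$g(X)=\Big(1-\min_kX_k\Big)^+,\qquad X\in\mathbb R_+^K, \tag{12}$$

*there is an environment in which every revenue-adequate equilibrium of every mechanism violates it.*

For $K=1$, system (12) is one hour of inelastic demand with no CERs. For $K=2$, it is daytime solar energy that serves evening demand through lossless storage. For larger $K$, it is a chain of conversion and storage stages. Fully decarbonized systems are therefore worst cases.

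Let $N=\min_kN_k$. Since $\mathbb Ee^{t(1-G_k)}\le e^{t^2/(2N)}$ for $t\ge0$, the standard maximal inequality gives

$$r(1)\le\sqrt{2\ln(K+1)/N}.$$

For $K=1$, the exact value is $r(1)=N^Ne^{-N}/N!\sim(2\pi N)^{-1/2}$.

The dependence on $K$ comes from complementarity. Suppose there is one bus and all types are VRE, and let $r_1=\max_k\mathbb E(1-\alpha G_k)^+$. Each hour's cost is a convex nonincreasing function of total available energy. The plan $y^Z$ retains a random fraction of that energy with mean at least $1-r_1$. By convexity, (9) then holds with $r_1$ in place of $r(\alpha)$, however many types there are. Proposition 6 shows that separately owned storage strictly raises the worst-case cost.

## VI. Numerical Illustration

Take a system without CERs, with a VOLL of 3500 USD/MWh as in [1] and an optimal average cost of 100 USD/MWh. Then $g(0)=35\,\mathrm{SO}$. With the best $\alpha$, RDP guarantees, up to the smoothing error,

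$$J/\mathrm{SO}\le\min_\alpha\{\alpha+35\,r(\alpha)\}.$$

In system (12) with equal mean unit costs and equal $N_k$, symmetry and convexity show that this number equals $V/\mathrm{SO}$. No mechanism can guarantee less. The table gives rounded values of the formula.

| Investors per type | 1 | 5 | 20 | 100 |
|---|---|---|---|---|
| One type | 8.0 | 2.8 | 1.7 | 1.3 |
| Two types (VRE and ES) | 11.1 | 3.3 | 1.8 | 1.3 |

For comparison, the MCP withholding outcome for one VRE type in [1, Prop. 2] prices all energy at VOLL. Its ratio is 35 for every number of investors.

## VII. Conclusion

For convex systems with constant returns in investment, we determined the least consumer cost that a revenue-adequate market can guarantee. With known mean costs it is the value of Problem GP. Without cost data, the worst-case frontier is $r(\alpha)$, and bounded uniform prices reach it, up to an arbitrarily small error for nonsmooth systems. Penalties and discriminatory payments cannot improve this frontier.

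The results have limits. The operator dispatches storage and knows the physical parameters and the number of independent investors. Each investor has one type and chooses investment and offers simultaneously. The lower bounds require private information. Finally, RDP is optimal in the worst case over systems, and another rule may do better in a particular system.

## References

[1] D. Zhao, S. Coyle, A. Sakti, and A. Botterud, "Market mechanisms for low-carbon electricity investments: A game-theoretical analysis," arXiv:2212.06984.

[2] M. Loeb and W. A. Magat, "A decentralized method for utility regulation," *J. Law Econ.*, vol. 22, 1979.

[3] M. R. Karimi Gharigh, L. Varawala, M. R. Hesamzadeh, and G. Dán, "A tax-subsidy scheme for efficient investment in renewable generation capacity," arXiv:2407.02161.

[4] J. Anunrojwong, S. R. Balseiro, O. Besbes, and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685.

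[5] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660.

[6] P. Cramton and S. Stoft, "A capacity market that makes sense," *Electricity J.*, vol. 18, 2005.

[7] W. W. Hogan, "Electricity scarcity pricing through operating reserves," *Econ. Energy Environ. Policy*, vol. 2, 2013.

[8] B. Brooks and S. Du, "Optimal auction design with common values: An informationally robust approach," *Econometrica*, vol. 89, pp. 1313–1360, 2021.

[9] B. Brooks and S. Du, "Maxmin auction design with known expected values," working paper, 2021.

[10] B. Brooks and S. Du, "On the structure of informationally robust optimal mechanisms," *Econometrica*, vol. 92, pp. 1391–1438, 2024.

[11] B. Brooks, S. Du, and L. Zhang, "An informationally-robust market model of perfect competition," BFI Working Paper 2025-16.

[12] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

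[13] D. Bergemann and K. H. Schlag, "Pricing without priors," *J. Eur. Econ. Assoc.*, vol. 6, 2008.

[14] Y. Guo and E. Shmaya, "Robust monopoly regulation," arXiv:1910.04260.

[15] D. Bergemann, T. Heumann, and S. Morris, "Procurement without priors: A simple mechanism and its notable performance," arXiv:2512.09129.

[16] R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*. Princeton Univ. Press, 1974.

[17] E. J. Friedman, "Paths and consistency in additive cost sharing," *Int. J. Game Theory*, vol. 32, 2004.

[18] P. Carmona, F. Petit, and M. Yor, "Beta-gamma random variables and intertwining relations between certain Markov processes," *Rev. Mat. Iberoam.*, vol. 14, 1998.

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Natl. Bur. Stand.*, vol. 49, 1952.

[20] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

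## Appendix I: Proof of Proposition 1

We use the following theorem [20]. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

### Part 1: Existence and revenue adequacy

Treat each pair $(i,s)$ of an investor and a signal of positive probability as a player. Its revenue lies in $[0,\sup R_k]$, and its conditional expected cost satisfies (A1). Hence all offers outside some compact set $Q_{i,s}\ni0$ give negative profit, whatever the others do.

The countable product of the sets of probability measures on the $Q_{i,s}$ is convex, and it is compact in the product of the weak topologies. Each payoff is linear in the player's own measure. It is continuous in the profile, because expected revenue is a uniformly convergent sum over states of continuous functions. The best-response correspondence therefore has a fixed point, which is an equilibrium.

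The zero offer earns zero, so every equilibrium is revenue adequate. Since revenues are bounded, costs are integrable.

### Part 2: Inequality (3)

Suppose $i\in\mathcal I_k$ adds $ty_k$ to each of its offers, where $t>0$. By subadditivity, its cost rises by at most $tC_i(y_k,\theta)$. With $X^t=(X_k+ty_k,X_{-k})$, equilibrium implies

$$\mathbb E\big[(x_i+ty_k)\cdot\pi_k(X^t)-x_i\cdot\pi_k(X)\big]\le t\,\mathbb E\,C_i(y_k,\theta).$$

Summing over $\mathcal I_k$ gives

$$\mathbb E\big[R_k(X^t)-R_k(X)+(N_k-1)\,t\,y_k\cdot\pi_k(X^t)\big]\le tN_k\bar C_k(y_k).$$

Divide by $tN_k$ and let $t\downarrow0$. Equation (2) and bounded convergence give (3). ∎

## Appendix II: Proof of Proposition 2

Replacing $g$ by $g_\eta$ changes $J$ and $V$ by at most $\eta Ld$. It does not change the equilibria of a fixed mechanism. We may therefore assume that $g$ is smooth.

### Step 1: A discrete planning problem

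Fix $p\in(0,1)$. Let the signals be independent, with $\Pr(s_i=m)=p(1-p)^{m-1}$ for $m\ge1$. The state is the signal vector. Put

$$S_k=\sum_{i\in\mathcal I_k}s_i,\qquad \tilde G_k=pS_k/N_k.$$

Let $y$ minimize $(1-p)\bar C(y)+\mathbb E\,g(\tilde G\circ y)$, and call the minimum $V_p$. A minimizer exists by (A1). Define

$$z(S)=(pS_ky_k/N_k)_{k}=\tilde G\circ y,\qquad \bar c_k=\mathbb E[\tilde G_k\,v_k(z(S))].$$

The gradient of $\mathbb E\,g(\tilde G\circ y)$ in $y_k$ is $-\bar c_k$. Perturb $y_k$ to $y_k+tx$ and to $(1-t)y_k$, and let $t\downarrow0$. Subadditivity and homogeneity give

$$\bar c_k\cdot x\le(1-p)\bar C_k(x)\quad\text{for all }x\ge0,\text{ with equality at }x=y_k. \tag{13}$$

### Step 2: The environment

Let $e_k$ be the $k$th unit vector of $\mathbb R^K$, and define

$$c_k(S)=\sum_{j\ge0}p(1-p)^j\,v_k(z(S+je_k)).$$

This vector is nonnegative and bounded. It satisfies $c_k(S)-(1-p)c_k(S+e_k)=p\,v_k(z(S))$, or equivalently

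$$\frac{1-p}{p}\big(c_k(S)-c_k(S+e_k)\big)=v_k(z(S))-c_k(S). \tag{14}$$

If $j$ is drawn independently with probabilities $p(1-p)^j$, then

$$\Pr(S_k+j=n)=\binom n{N_k}p^{N_k+1}(1-p)^{n-N_k}=\frac{pn}{N_k}\Pr(S_k=n).$$

Hence $\mathbb E\,c_k(S)=\bar c_k$. Give each investor of type $k$ the cost function

$$C_k(x,S)=\bar C_k(x)+(c_k(S)-\bar c_k)\cdot x.$$

Its mean is $\bar C_k$, and (13) gives

$$C_k(x,S)\ge p\,\bar C_k(x)+c_k(S)\cdot x. \tag{15}$$

In particular it satisfies (A1), and it is uniformly bounded on $|x|=1$.

### Step 3: Payments

Take a revenue-adequate equilibrium of any mechanism. By (15), $\mathbb E|x_i|<\infty$. Let $u_i(m)$ be the expected profit of $i\in\mathcal I_k$ given $s_i=m$.

With signal $m+1$, the investor can play the strategy of signal $m$. Signals are independent, so this yields

$$u_i(m+1)\ge u_i(m)+\Delta_m,\qquad \Delta_m=\mathbb E\big[(c_k(S)-c_k(S+e_k))\cdot x_i\,\big|\,s_i=m\big].$$

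We have $u_i(1)\ge0$ and $\Pr(s_i>m)=\frac{1-p}p\Pr(s_i=m)$. Therefore, by (14),

$$\mathbb E\,u_i(s_i)\ge\sum_{m\ge1}\Pr(s_i>m)\,\Delta_m=\mathbb E\big[(v_k(z(S))-c_k(S))\cdot x_i\big].$$

The series converges absolutely because $c_k$ is bounded and $\mathbb E|x_i|<\infty$. Adding the expected cost and using (15), we obtain

$$\mathbb E\,T_i\ge\mathbb E[v_k(z(S))\cdot x_i].$$

### Step 4: Consumer cost

By convexity, $X\mapsto g(X)+v(z)\cdot X$ is minimized at $X=z$. Hence

$$J\ge\mathbb E\big[g(z(S))+v(z(S))\cdot z(S)\big]=\mathbb E\,g(\tilde G\circ y)+\sum_k\bar c_k\cdot y_k=V_p,$$

where the last equality uses (13).

Finally, let $p\downarrow0$. The minimizers $y$ stay bounded, since $(1-p)\bar C(y)\le g(0)$. Using independent unit exponentials $\xi_i$, realize

$$s_i=\big\lceil-\xi_i/\ln(1-p)\big\rceil,\qquad G_k=\frac1{N_k}\sum_{i\in\mathcal I_k}\xi_i.$$

Then $\mathbb E|\tilde G_k-G_k|\to0$, and

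$$V_p\ge V-p\,\bar C(y)-L\sum_k|y_k|\,\mathbb E|\tilde G_k-G_k|\ \longrightarrow\ V.$$

A sufficiently small $p$ proves the claim. ∎

## Appendix III: Proof of Proposition 3

Let $y$ solve (4). Types with $y_k=0$ supply nothing and receive nothing, and we omit them. An investor of any other type $k$ chooses a scalar $a_i\ge0$ and supplies $a_iy_k$. This gives a market with scalar offers, totals $A_k$, mean unit costs $\bar C_k(y_k)$, and operating cost $h(A)=g(A\circ y)$. Define

$$h_k(A)=\mathbb E\,h(A_1,\dots,A_k,G_{k+1},\dots,G_K),\qquad \delta_k=h_k-h_{k-1}.$$

Fix $k$ and the other totals. Write $N=N_k$, $a=A_k$, and $\delta(t)$ for the value of $\delta_k$ at $A_k=t$. The function $\delta$ is continuous and nonincreasing, with $|\delta|\le g(0)$ and $\mathbb E\,\delta(G_k)=0$. Set

$$\pi_k(A)=N\int_0^1\delta(ba)\,b^{N-1}e^{Na(1-b)}\,db.$$

This price is continuous in $A$ and uniformly bounded for $a\le1$. For $a>0$,

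$$R_k=Na^{1-N}e^{Na}\int_0^a\delta(t)\,t^{N-1}e^{-Nt}\,dt=-Na^{1-N}e^{Na}\int_a^\infty\delta(t)\,t^{N-1}e^{-Nt}\,dt.$$

If $\delta(a)\ge0$, the first form is nonnegative. Otherwise the second form is. So $\pi_k\ge0$. For $a\ge1$, the second form gives

$$\pi_k\le R_k\le Ng(0)\int_0^\infty(1+s)^{N-1}e^{-Ns}\,ds\le Ng(0).$$

Differentiating the first form gives $\partial_kR_k=N(R_k+\delta_k)-(N-1)\pi_k$, which extends to $a=0$ by continuity. The prices are therefore regular, with $\mu_k=R_k+\delta_k$. Summing over $k$,

$$h(A)+\sum_kR_k(A)=\mathbb E\,h(G)+\sum_k\mu_k(A).$$

Proposition 1 gives existence, revenue adequacy, and $\mathbb E\,\mu_k(A)\le\bar C_k(y_k)$. Hence $J\le\mathbb E\,g(G\circ y)+\bar C(y)=V$. ∎

## Appendix IV: Proof of Proposition 4

Assume first that $g$ is smooth.

### Step 1: When a fleet vanishes

Fix $k$ and write $N=N_k$. The levels of $Y_k$ are $\ell_0=1$ and $\ell_{j+1}=B_j\ell_j$, where the $B_j$ are independent with law (5). The holding times are $\alpha\ell_j\xi_j/N$, with independent unit exponentials $\xi_j$. The path is positive exactly before the time

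$$\zeta_k=\frac\alpha N\sum_{j\ge0}\ell_j\xi_j.$$

Let $\Gamma$ be an independent Gamma variable with shape $N$ and scale one. By the beta–gamma identity, $B_0\Gamma$ is Gamma with shape $N-1$, or zero if $N=1$. Thus $\xi_0+B_0\Gamma$ has the law of $\Gamma$. By iteration, so does $\sum_{j<n}\ell_j\xi_j+\ell_n\Gamma$ for every $n$.

Since $\ell_n\to0$ almost surely, $\zeta_k$ has the law of $\alpha G_k$. Therefore $\Pr(Z_k=0)=\mathbb E(1-\alpha G_k)^+$, and by independence

$$\Pr(Z_k=0\text{ for some }k)=\Pr\Big(\min_k\zeta_k\le U\Big)=r(\alpha). \tag{16}$$

### Step 2: Identity (11)

Fix $X$. For $0\le u<1$ and $q\in[0,1]^K$, let

$$\Phi(u,q)=(1-u)\,g(z),\qquad z=\frac{q\circ X}{1-u}.$$

Then

$$\partial_u\Phi=-w(z),\qquad \partial_{q_k}\Phi=-X_k\cdot v_k(z),\qquad 0\le\Phi\le(1-u)\,g(0).$$

Convexity also gives $0\le w\le g(0)$.

Almost surely, different types never jump at the same time. Let $D_k\ge0$ be the sum of the increases of $\Phi(u,Y(u))$ at the jumps of $Y_k$ before time $1$. We claim that

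$$g(X)+\sum_kD_k=\int_0^1w\Big(\frac{Y(u)\circ X}{1-u}\Big)\,du. \tag{17}$$

To see this, stop each path after $n$ jumps and work on $[0,u_0]$ with $u_0<1$. The change of $\Phi$ is then the integral of $\partial_u\Phi$ plus a finite sum of jumps. A jump of $Y_k$ changes $\Phi$ by at most $L|X_k|$ times the size of that jump, and these sizes sum to at most one. Dominated convergence lets us take $n\to\infty$. Now let $u_0\uparrow1$. Since $\Phi$ starts at $g(X)$ and tends to zero, (17) follows.

Next we compute $\mathbb E\,D_k$. Condition on the paths of the other types, and on $Y_k$ entering its $j$th level $\ell>0$ at time $\tau$. Suppose its next jump occurs at time $u<1$. The increase of $\Phi$ is then $\ell\int_B^1\psi(u,b)\,db$, where

$$\psi(u,b)=X_k\cdot v_k\Big(\frac{b\ell X_k}{1-u},\ \frac{Y_{-k}(u)\circ X_{-k}}{1-u}\Big).$$

By (5), its mean over $B$ is

$$F(u)=\ell\int_0^1b^{N_k-1}\psi(u,b)\,db.$$

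Put $F(u)=0$ for $u\ge1$, and let $\tau'$ be the next jump time. Since $\tau'-\tau$ is exponential with rate $\lambda=N_k/(\alpha\ell)$,

$$\mathbb E\,F(\tau')=\lambda\int_\tau^\infty e^{-\lambda(u-\tau)}F(u)\,du=\lambda\,\mathbb E\int_\tau^{\tau'}F(u)\,du.$$

The factors $\ell$ in $\lambda$ and $F$ cancel. All terms are nonnegative, so we may remove the conditioning and sum over $j$. Writing the integral over $u\in[0,1)$ as an expectation over $U$, we obtain

$$\mathbb E\,D_k=\frac{N_k}\alpha\int_0^1b^{N_k-1}X_k\cdot\mathbb E\big[\mathbf 1\{Z_k>0\}\,v_k(bZ_kX_k,\,Z_{-k}\circ X_{-k})\big]\,db=R_k(X).$$

Taking expectations in (17) proves (11).

### Step 3: Regularity

By bounded convergence, $\mu_k$ and $\pi_k$ are continuous. Their coordinates lie in $[0,L/\alpha]$. Identity (11) gives $R_k\le g(0)$. Define

$$f_k(X)=\frac1\alpha\,\mathbb E\Big[\frac{g(0,\,Z_{-k}\circ X_{-k})-g(Z\circ X)}{Z_k}\ ;\ Z_k>0\Big], \tag{18}$$

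where the expectation is restricted to the event $Z_k>0$. This function is continuous in $X$, concave in $X_k$, and zero at $X_k=0$. Moreover, $\nabla_kf_k=\mu_k$.

Suppress $X_{-k}$, and let $B$ have law (5). Integrating by parts in (7) gives the first of the following identities. The second follows directly from (5) and (7).

$$R_k(X_k)=N_k\big[f_k(X_k)-\mathbb Ef_k(BX_k)\big],\qquad \mathbb E[B\mu_k(BX_k)]=\frac{N_k-1}{N_k}\,\pi_k(X_k). \tag{19}$$

Both also hold for $N_k=1$. Differentiating the first and using the second proves (2). So Proposition 1 applies, and it gives existence and revenue adequacy.

### Step 4: The bound

Fix $X$ and $y$, and let $z=Z\circ X$. Convexity gives $g(y^Z)\ge g(z)-v(z)\cdot(y^Z-z)$, that is,

$$w(z)\le g(y^Z)+\sum_k\mathbf 1\{Z_k>0\}\,v_k(z)\cdot y_k.$$

Take the expectation over $Z$ and use (6) and (11):

$$g(X)+\sum_kR_k(X)\le\mathbb E\,g(y^Z)+\alpha\sum_k\mu_k(X)\cdot y_k.$$

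Averaging over an equilibrium and applying (3) proves the first inequality in (9).

If all $Z_k$ are positive, then $y^Z=y$. Otherwise $g(y^Z)\le g(0)$. With (16), this proves the second inequality. Since $r(\alpha)\ge\mathbb E(1-\alpha G_1)=1-\alpha$, we have $1-r(\alpha)\le\alpha$. Taking $y$ to be socially optimal gives (10).

If $g$ is not smooth, apply the result to $g_\eta$. By (1), the true consumer cost exceeds the one computed with $g_\eta$ by at most $\eta Ld$, and $g_\eta\le g$ on the right side. ∎

## Appendix V: Proof of Proposition 5

Let $g$ denote the smooth system used for pricing, and let $C_k$ be the common cost function of type $k$.

### Part 1: An auxiliary game

Consider $K$ players, where player $k$ chooses $X_k\ge0$ to maximize $f_k(X)-C_k(X_k)$. The payoffs are continuous, and each is concave in the player's own variable. By (18), for $X_k\ne0$,

$$0\le\frac{f_k(X)}{|X_k|}\le\frac1\alpha\,\mathbb E\Big[\min\Big\{L,\frac{g(0)}{Z_k|X_k|}\Big\}\ ;\ Z_k>0\Big].$$

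The right side does not depend on $X_{-k}$ and tends to zero as $|X_k|\to\infty$. By (A1), all best responses therefore lie in a fixed compact convex set. The fixed-point theorem in Appendix I gives a pure equilibrium $X^*$ of this game.

### Part 2: Individual deviations

Let each investor of type $k$ offer $X_k^*/N_k$. Fix the other types and drop the index $k$. If one investor deviates to $x$, the total becomes $X'=x+\frac{N-1}NX^*$. By (19), its revenue is

$$\begin{aligned}x\cdot\pi(X')&=\frac{R(X')}N+\frac{N-1}N\,(X'-X^*)\cdot\pi(X')\\&=f(X')-\mathbb E\big[f(BX')+B(X^*-X')\cdot\nabla f(BX')\big]\\&\le f(X')-\mathbb Ef(BX^*),\end{aligned}$$

where the inequality uses the concavity of $f$. Without deviating, it earns $R(X^*)/N=f(X^*)-\mathbb Ef(BX^*)$. Its revenue gain is therefore at most

$$f(X')-f(X^*)\le C(X')-C(X^*)\le C(x)-C(X^*/N).$$

The first inequality is optimality in the auxiliary game. The second follows from subadditivity and homogeneity. The last expression is the investor's cost increase, so the deviation is not profitable. ∎

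## Appendix VI: Proof of Proposition 6

Part 1 follows from Proposition 4 with $\eta Ld\le(\beta-r(\alpha))\,g(0)$. If $g(0)=0$, then $g\equiv0$ is already smooth.

For Part 2, take system (12), for which $g(0)=1$. Let $E_k$ be the event that $G_k=\min_jG_j$ and $\alpha G_k<1$. Choose mean costs $\bar C_k(x)=\bar c_kx$ with

$$\bar c_k=\mathbb E[G_k\mathbf 1_{E_k}]>0.$$

Almost surely, $g$ is differentiable at $\alpha G$, with partial derivatives $-\mathbf 1_{E_k}$. For every $y\ge0$, convexity gives

$$g(G\circ y)\ge g(\alpha G)-\sum_k\mathbf 1_{E_k}G_k\,(y_k-\alpha).$$

Taking expectations, and noting that $\mathbb E\,g(\alpha G)=r(\alpha)$, we obtain

$$\bar C(y)+\mathbb E\,g(G\circ y)\ge\alpha\sum_k\bar c_k+r(\alpha).$$

The plan $(1,\dots,1)$ shows that $\mathrm{SO}\le\sum_k\bar c_k$. Hence $V\ge\alpha\,\mathrm{SO}+r(\alpha)\,g(0)$. Proposition 2 with $\varepsilon<r(\alpha)-\beta$ completes the proof. ∎
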